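# Spanning Times Determine the Feedback Complexity of Sparse Superposed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks appear to store many more features than they have dimensions, and to activate only a few at a time. We ask how many sampled sparse activations an agent needs in order to teach such a dictionary through rescaled comparisons, in the model of Kumar (2025). We answer this for every dictionary and for arbitrary firing probabilities $\theta_i\le1/2$. Let $\rho_i$ be the expected number of random samples needed to span atom $i$, with the largest value lowered to the second largest. Up to logarithmic factors, the feedback complexity is
$$\sum_i\rho_i+\max_i\frac{\rho_i}{\theta_i}.$$
This holds for centered activations. It also holds for nonnegative activations when the expected number of active atoms in each subspace is at most of the order of its dimension. Incoherence, conditioning and the lengths of the atoms play no role. The upper bound is attained by a learner that returns any consistent positive semidefinite matrix, and the lower bound holds even if the rank is known. For $p\ge2r$ atoms of rank $r$ in general position, the complexity is $\widetilde\Theta(rp)$ under uniform firing and $\widetilde\Theta((rp)^\gamma)$ under a Zipf law with exponent $\gamma\ge1$.

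## 1 Introduction

A common working hypothesis in interpretability is that a hidden state of a network is a sparse combination of feature directions,
$$x\approx D\alpha,\qquad D=[u_1,\dots,u_p]\in\mathbb R^{d\times p}.$$
The number $p$ of features can greatly exceed $d$, a phenomenon called superposition (Elhage et al., 2022). Features can also differ widely in how often they fire, and their directions can be nearly dependent.

Kumar (2025) proposed to retrieve such a dictionary from an agent that compares activations. The target is the feature matrix $\Phi^*=D^\top D$ up to scale, which determines $D$ up to an isometry and a scale. The sampled version of the protocol has two steps.

- The agent receives random sparse activations and presents rescaled pairs whose embeddings have equal length.
- An oblivious learner returns an arbitrary feature matrix consistent with these pairs.

Kumar showed that low rank helps an agent that constructs its own dense activations. For sampled sparse activations, his upper bound is at least of order $p^2$ and does not depend on the dictionary. He asked whether the gap between his bounds and practical sample requirements can be narrowed.

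Rank alone cannot settle this question. With a constant expected number of active features, we will see that some dictionaries of rank three need order $p^2$ samples, while others need only $\widetilde O(p)$. Our contributions are as follows.

I. We identify the quantity that governs the problem, the *spanning time* of an atom. We prove matching upper and lower bounds for each individual dictionary (Section 4).

II. We deduce that the oblivious learner, which only solves a semidefinite feasibility problem, is within logarithmic factors of an exhaustive search over matrices of the correct rank (Section 4).

III. We obtain explicit scaling laws for superposed dictionaries under uniform and power-law firing (Section 5).

| Result | Dictionary | Activations | Samples |
|---|---|---|---|
| Kumar (2025), Theorem 4 | any | sparse | upper bound of order at least $p^2$ |
| Theorem 1 | any | any $\theta_i\le 1/2$ | $\widetilde\Theta(\sum_i\bar\rho_i+\max_i\bar\rho_i/\theta_i)$ |
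| Corollary 1(a) | general position | $\theta_i=s/p$ | $\widetilde\Theta(rp)$ |
| Corollary 1(b) | general position | $\theta_i=i^{-\gamma}/2$ | $\widetilde\Theta((rp)^\gamma)$ |

*Table 1. Feedback complexity with sampled activations. Theorem 1 gives the additional factor that can appear for coefficients with nonzero mean.*

## 2 Related Work

**Rank-one measurements.** Rescaled comparisons reveal the values $\alpha^\top\Phi^*\alpha$ up to a common factor. For Gaussian or spherical $\alpha$, positivity alone identifies a rank-$r$ matrix from $O(rp)$ such values (Candès and Li, 2014; Kabanava et al., 2016; Roddenberry et al., 2020). The quadratic lower bound in Theorem 3 of Kumar (2025) should therefore be read as a statement about full-rank targets. Chen, Chi and Goldsmith (2015) and Krahmer and Stöger (2020) treat centered, identically distributed subgaussian coordinates. Their bounds depend on the normalized subgaussian constant, which grows polynomially in $p$ when only a few features fire.

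**Matrix completion.** The minimax rate for completing an incoherent matrix is now known up to constants (Hariri, 2026; Yan et al., 2026). Coherent matrices can be completed when the sampling follows their leverage scores (Chen, Bhojanapalli, Sanghavi and Ward, 2015). Here the sampling probabilities are unrelated to the target, and our bounds match on each instance. Also, one observation mixes diagonal and off-diagonal entries whose scales may be arbitrarily far apart.

**Borrowed techniques.** We use the golfing scheme of Gross (2011), with row norms tracked as in Chen (2015). Our rescaling is a strictly positive version of the coherence-reducing reweighting of Cohen et al. (2015). We obtain it from a log-determinant potential of the kind used by Barthe (1998). Reflections and Jacobian ranks are classical obstructions in rigidity theory (Hendrickson, 1992; Singer and Cucuringu, 2010). Selecting a dense set by maximizing mass minus rank is the idea behind principal partitions (Fujishige, 2009).

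## 3 Problem Setup

The atoms $u_1,\dots,u_p$ are nonzero, $p\ge2$, and $r$ is the rank of $D$. For $S\subseteq[p]$, write $\operatorname{span}(S)$ for the span of its atoms and $\operatorname{rk}(S)$ for the dimension of that span.

**Assumption 1 (Sparse activations).** The coordinates of an activation are $\alpha_i=\delta_i\xi_i$, where all the variables are independent. Here $\delta_i$ is Bernoulli with mean $\theta_i\in(0,1/2]$, and $\xi_i$ has a fixed atomless law $\nu$ on $[-1,1]$ with mean $\bar\xi$.

Kumar's model has $\nu$ supported on $(0,1]$. Constants $c,C>0$ depend only on $\nu$ and may change from line to line. We put
$$\theta(S)=\sum_{i\in S}\theta_i,\qquad s=\theta([p]),\qquad \pi(S)=\prod_{i\notin S}(1-\theta_i),\qquad L=\log\frac{2p}{\theta_{\min}}.$$
Thus $\pi(S)$ is the probability that an activation is supported in $S$. A tilde on $O$ or $\Theta$ hides powers of $L$.

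> **Algorithm 1: Feature learning with sampled activations** (Kumar, 2025)
> 1. The agent receives independent activations $\alpha^1,\dots,\alpha^n$.
> 2. It presents pairs $(y,z)=(\alpha^k,\sqrt\lambda\,\alpha^l)$, with $\lambda\ge0$, such that $y^\top\Phi^*y=z^\top\Phi^*z$.
> 3. The learner returns any nonzero $\Phi\succeq0$ satisfying the same equalities.

Teaching succeeds if every possible output is a positive multiple of $\Phi^*$.

**Lemma 1.** *Almost surely, the agent can succeed if and only if $\Phi^*$ is the only solution of*
$$\Phi\succeq0,\qquad (\alpha^k)^\top\Phi\,\alpha^k=|D\alpha^k|^2\quad(k\le n).\tag{1}$$

*Proof.* If all $D\alpha^k$ vanish, then almost surely all $\alpha^k$ vanish, and both statements fail. Otherwise, a second solution of (1) is not a multiple of $\Phi^*$ and satisfies every admissible pair.

Conversely, suppose that the solution is unique. Let the agent compare every sample with one fixed sample of nonzero embedding. A consistent $\Phi$ then has values $\lambda|D\alpha^k|^2$ for a common $\lambda\ge0$. If $\lambda>0$, then $\Phi/\lambda$ solves (1), so $\Phi=\lambda\Phi^*$. If $\lambda=0$, then $\Phi^*+\Phi$ solves (1), so $\Phi=0$. ∎

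**Definition 1 (Feedback complexity).** Let $n^*$ be the least $n$ for which (1) has a unique solution with probability at least $1/2$. Define $n_{\rm rk}$ in the same way, counting only solutions of rank at most $r$.

Clearly $n_{\rm rk}\le n^*$. Using independent blocks, $\lceil\log_2(1/\delta)\rceil n^*$ samples succeed with probability at least $1-\delta$.

**Definition 2 (Spanning time).** Let $V_m=\operatorname{span}\{D\alpha^1,\dots,D\alpha^m\}$, and set
$$\rho_i=\mathbb E\min\{m:u_i\in V_m\},\qquad \bar\rho_i=\min\Big\{\rho_i,\ \max_{j\ne i}\rho_j\Big\}.$$

The two numbers differ for at most one index. By Rado's theorem (Appendix B), they depend only on the $\theta_i$ and on which sets of atoms are linearly independent.

## 4 Sparse Feature Learning with Sampled Feedback

**Theorem 1 (Every dictionary).** *Under Assumption 1, put*
$$N=\sum_i\bar\rho_i+\max_i\frac{\bar\rho_i}{\theta_i},\qquad \omega=\max_{S\ne\emptyset}\frac{\theta(S)}{\operatorname{rk}(S)}.$$
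*Then*
$$cL^{-2}N\ \le\ n_{\rm rk}\ \le\ n^*\ \le\ CL^{12}(1+\bar\xi^{\,2}\omega)\,N.$$

One can read $\bar\rho_i$ as the effective number of unknowns in atom $i$. There must be enough samples for all the unknowns, and each feature must fire often enough for its own.

Since $N\ge\max(p,1/\theta_{\min})$, we have $L=O(\log N)$. The bounds match up to powers of $L$ whenever $\bar\xi=0$ or $\omega$ is polylogarithmic. We always have $\omega\le s$. Also, $\omega\le2$ if, conditionally on any given feature firing, the active atoms are linearly independent with probability at least $1/2$. Indeed, in that case
$$\theta(S)/2\le\mathbb E\big[|S\cap\operatorname{supp}\alpha|;\ \text{the active atoms are independent}\big]\le\operatorname{rk}(S).$$

### 4.1 Lower bound

**Proposition 1.** *We have $n_{\rm rk}\ge\bar\rho_i/(8\theta_i)$ for every $i$, and $n_{\rm rk}\ge cL^{-2}\sum_i\bar\rho_i$.*

*Proof Outline.* If feature $i$ fires too rarely, part of its atom can be rotated without changing any observation. If the total number of samples is too small, the observations have independent gradients. The dictionary can then be deformed so as to change a fresh observation while preserving all the old ones. See Appendix C.

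### 4.2 Feature learning of redundant dictionaries

We first treat dictionaries whose rank falls slowly as features are removed.

**Proposition 2.** *Let $\kappa\ge\max(1,\bar\xi^{\,2}s)$, and suppose that*
$$r-\operatorname{rk}([p]\setminus S)\le\kappa\min\{1,\theta(S)\}\qquad\text{for all }S\subseteq[p].\tag{2}$$
*Put $p'=p+1/\theta_{\min}$ and let $0<\eta<1/2$. If $n\ge C\kappa p'\log^5(\kappa p'/\eta)$, then (1) has a unique solution with probability at least $1-\eta$. Here $p=1$ is allowed.*

*Proof Outline.* Shrinking a set of atoms of total firing probability at most $1/4$ makes the dictionary incoherent. It also enlarges their coefficients by factors that we cannot bound. We pair each sample containing such a feature with a second sample, chosen so that the one uncontrolled matrix entry cancels exactly. This gives unbiased estimators whose moments do not depend on the rescaling, and golfing applies. See Appendix D.

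### 4.3 Feature learning of arbitrary dictionaries

One application of Proposition 2 would charge every feature for the slowest part of the dictionary. We therefore learn the dictionary in stages.

Let $V_m^S$ be the span of those $D\alpha^k$, $k\le m$, for which $\alpha^k$ is supported in $S$. For a subspace $Z$, let $\operatorname{rk}_Z$ denote rank modulo $Z$. Call $B$ **$\tau$-dense modulo $Z$** if
$$\operatorname{rk}_Z(B)-\operatorname{rk}_Z(S)\le\tau\,\big(\pi(B)-\pi(S)\big)\qquad\text{for all }S\subseteq B.$$

**Proposition 3.** *Let $\eta=(10p)^{-3}$ and $\Lambda=\lceil C_0L^7\rceil$, with $C_0$ a sufficiently large constant. For every $K\subsetneq[p]$ there are an integer $t\ge1$, a positive number $\tau\le CL^6t$, a subspace $Z_0\subseteq\operatorname{span}(K)$ and a set $B\not\subseteq K$ with the following properties. Put*
$$Z=Z_0+\operatorname{span}\{u_k:k\in K,\ \rho_k<t\}.$$

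1. *Every $i\in B\setminus K$ has $\rho_i\ge t$.*
2. *With probability at least $1-\eta$, we have $Z_0\subseteq V^K_{\Lambda t}$.*
3. *The set $B$ is $\tau$-dense modulo $Z$, and $\tau\pi(B)\ge\operatorname{rk}(B)$.*

*Proof Outline.* An atom can be spanned quickly through cancellations among slowly spanned atoms, so a small spanning time does not directly give density. We bound the number of samples that can take part in such cancellations (Lemma 4). We then extract a dense set from the atoms that are spanned with noticeable probability. See Appendix E.

If $K$ has been learned, the components of the atoms of $B$ along $Z$ follow from linear equations. Proposition 2 determines the rest of their Gram matrix. Appendix F iterates this step and proves the upper bound of Theorem 1.

## 5 Scaling Laws for Superposed Features

A dictionary of rank $r$ is in *general position* if any $r$ of its atoms are independent. This allows arbitrary lengths and arbitrarily small angles.

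**Corollary 1.** *Let $D$ be in general position with $p\ge2r$.*

*(a) If $\theta_i=s/p$ with $1\le s\le p/2$, and either $\bar\xi=0$ or $s\le r$, then $n^*=\widetilde\Theta(rp)$.*

*(b) If $\theta_i=i^{-\gamma}/2$ for a fixed $\gamma\ge1$, then $n^*=\widetilde\Theta((rp)^\gamma)$, with hidden factors depending on $\gamma$.*

The proof is in Appendix G. Part (a) says that random activations with a constant expected number of active features nearly attain the parameter count. Part (b) says that this survives up to Zipf's exponent $\gamma=1$ and fails beyond it.

For contrast, take $p-2$ equal atoms and two further atoms orthogonal to all the others, with $\theta_i=s/p$. Each of the last two must fire before it can be spanned. Proposition 1 gives $n^*\ge p^2/(8s^2)$, although the rank is three.

## 6 Discussion

### 6.1 Limitations and Future Work

We have not optimized the logarithmic factors. We also do not determine the correct dependence on $\omega$ when $\omega$ is large and $\bar\xi\ne0$. As in Kumar's model, features fire independently and the rescaling is exact. We make no claim about noise or numerical precision, where conditioning must enter. Correlated firing is a natural next case.

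### 6.2 Conclusion

The cost of teaching a dictionary from sampled sparse activations is determined, up to the factors in Theorem 1, by how quickly random samples span its atoms. Superposition shortens these times by making the atoms redundant. For a dictionary in general position with uniform firing, it reduces the cost from order $p^2$ to $\widetilde\Theta(rp)$.

## A Table of Contents

- Appendix B collects notation and basic facts.
- Appendices C, D and E prove Propositions 1, 2 and 3.
- Appendix F proves the upper bound of Theorem 1.
- Appendix G proves Corollary 1.

## B Notations and Basic Facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. Auxiliary letters are local to each appendix. An **$i$-punctured sample** is an activation whose $i$th coordinate has been set to zero. Its law is that of an activation conditioned on $\delta_i=0$.

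We use two published results.

**Rado's theorem** (Rado, 1942). Subsets $X_1,\dots,X_m$ of a finite-dimensional vector space have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{k\in I}X_k\ge|I|$ for every $I\subseteq[m]$.

**Bernstein's inequality** (Tropp, 2012). Let $X_k$ be independent matrices with at most $q$ rows and columns. Suppose that $\|X_k\|\le R$, and that $\|\sum\mathbb EX_kX_k^\top\|$ and $\|\sum\mathbb EX_k^\top X_k\|$ are at most $\sigma^2$. Then
$$\Big\|\sum_k(X_k-\mathbb EX_k)\Big\|\le C(\sigma\sqrt x+Rx)$$
with probability at least $1-2qe^{-x}$. The scalar bound also holds for martingales with increments at most $R$ and predictable variance at most $\sigma^2$ (Freedman, 1975).

Since $\nu$ is atomless, a nonzero polynomial in the coefficients $\xi^k_i$ is almost surely nonzero.

**Lemma 2.** *(a) If a subspace $Y$ is independent of $\alpha$, then almost surely $D\alpha\in Y$ exactly when all active atoms lie in $Y$.*

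*(b) We have $1\le\rho_i\le p/\theta_{\min}$ and $\mathbb P(u_i\notin V_{k\lceil2\rho_i\rceil})\le2^{-k}$.*

*Proof.* For (a), condition on $Y$ and the support. If an active atom is outside $Y$, apply a linear functional that vanishes on $Y$ but not on that atom. By (a), the dimension of $V_m$ grows with probability at least $\theta_{\min}$ until it reaches $r$. The tail bound follows from Markov's inequality on independent blocks. ∎

**Lemma 3.** *If $B$ is $\tau$-dense modulo $Z$, then $\mathbb P(\operatorname{span}(B)\not\subseteq Z+V_m^B)\le pe^{-m/\tau}$.*

*Proof.* Let $g_m$ be the codimension of $Z+V_m^B$ in $Z+\operatorname{span}(B)$. Put $S=\{i\in B:u_i\in Z+V_m^B\}$, so that $g_m\le\operatorname{rk}_Z(B)-\operatorname{rk}_Z(S)$. The next sample is supported in $B$ but not in $S$ with probability $\pi(B)-\pi(S)\ge g_m/\tau$. In that case it reduces $g_m$ by one. Hence $\mathbb Eg_m\le pe^{-m/\tau}$. ∎

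## C Proof of Theorem 1: Lower Bound

### C.1 Each feature must fire often enough

Fix $i\ne j$. Take the samples in which $i$ fires, puncture them at $i$, and let $Y$ be the span of their embeddings.

Suppose that neither $u_i$ nor $u_j$ lies in $Y$, and let $y_i,y_j$ be their components orthogonal to $Y$. In $u_i$, replace $y_i$ by $\pm|y_i|\,y_j/|y_j|$. This preserves $|u_i|$ and the inner products of $u_i$ with $Y$, so it preserves every observation. At least one choice of sign changes $\langle u_i,u_j\rangle$. We obtain a second solution of (1) of rank at most $r$.

For $l\in\{i,j\}$, let $g(m)$ be the probability that $m$ punctured samples span $u_l$. In an infinite sequence of activations, group those avoiding $i$ into blocks of $m$. Filling a block takes at most $2m$ samples on average, so $g(m)\le2m/\rho_l$. Averaging over the number of times that $i$ fires gives $\mathbb P(u_l\in Y)\le2n\theta_i/\rho_l$.

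Uniqueness therefore has probability at most $4n\theta_i/\min(\rho_i,\rho_j)$. Choosing the best $j$ gives
$$n_{\rm rk}\ge\bar\rho_i/(8\theta_i).\tag{3}$$

### C.2 The total number of samples

Put $n=n_{\rm rk}$. We may assume $n\le N$, and so $\log n\le CL$. Define
$$t_0=\min_{S\ne\emptyset}\frac{\operatorname{rk}(S)}{\pi(S)}\in[1,p],\qquad M=\sum_i\min\{\theta_i,t_0/n\}.$$

**Claim.** $M\le CL$.

Draw $n+1$ samples. Whenever $i$ fires in a sample, let $i$ *mark* that sample independently with probability $\min\{1,t_0/(n\theta_i)\}$. Suppose that $M\ge CL$ with $C$ large. By Chernoff's bound, every sample has at least $M/2$ marks with probability at least $0.9$.

Consider a subspace of dimension $q\ge1$ that is spanned by atoms and contains $u_i$. Let $S$ index all the atoms in it. The number of samples marked by $i$ and supported in $S$ is binomial with mean at most $2t_0\pi(S)\le2q$. For each $q$, there are at most $p^{q+1}$ choices of $i$ and the subspace. With probability at least $0.9$, all these counts are at most $C_1qL$, for an absolute constant $C_1$.

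Work on both events, and fix $I\subseteq[n+1]$. Let $Y_i$ be the span of all atoms active in those samples of $I$ in which $i$ fires. Counting marks gives $|I|M/2\le C_1L\sum_i\dim Y_i$. Hence
$$\sum_i\dim Y_i\ge2|I|.\tag{4}$$

Let $X_k=\{D\beta\beta^\top:\operatorname{supp}\beta\subseteq\operatorname{supp}\alpha^k\}$. Its span contains $u_je_i^\top+u_ie_j^\top$ for all $i,j\in\operatorname{supp}\alpha^k$, including $i=j$. For each $i$, choose a basis of $Y_i$ among the atoms that define it. Order the features uniformly at random, and keep the basis atom $u_j$ if $j$ is not later than $i$.

The corresponding matrices $u_je_i^\top+u_ie_j^\top$ are independent. Indeed, the last nonzero column of each is column $i$, and it is a nonzero multiple of $u_j$. Each atom is kept with probability at least $1/2$, so (4) gives
$$\dim\operatorname{span}\bigcup_{k\in I}X_k\ge|I|.$$

By Rado's theorem, some choice of coefficients makes the $n+1$ matrices $D\alpha^k(\alpha^k)^\top$ independent. Thus almost every choice does. Taking $d=r$, these matrices are half the gradients at $D$ of the functions $X\mapsto|X\alpha^k|^2$ on $\mathbb R^{r\times p}$. By the submersion theorem, some $X$ preserves the first $n$ values and changes the last. So uniqueness from $n$ samples fails with probability at least $0.8$. This contradiction proves the claim.

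Now let $B$ maximize $2t_0\pi(B)-\operatorname{rk}(B)$. A set attaining $t_0$ shows that the maximum is at least one. Hence $\pi(B)\ge1/(2p)$ and $\theta([p]\setminus B)\le\log(2p)$. By maximality, $B$ is $2t_0$-dense modulo $\{0\}$, so Lemma 3 gives $\rho_i\le CLt_0$ on $B$. Together with (3),
$$\sum_i\bar\rho_i\le\sum_{i\in B}\min\{8n\theta_i,\,CLt_0\}+8n\log(2p)\le CLn(M+1)\le CL^2n.$$
This proves Proposition 1. ∎

## D Proof of Proposition 2

Put $\ell=\log(\kappa p'/\eta)$. An event is *overwhelming* if its failure probability is at most $e^{-C'\ell}$, where $C'$ can be made any prescribed constant by enlarging the other constants. We take $d=r$. Note that (2) implies $r\le\kappa$.

### D.1 Rescaling

On $y\in[0,\infty)^p$, consider
$$\Psi(y)=\log\det\Big(\sum_ie^{-y_i}\theta_iu_iu_i^\top\Big)+4\kappa\sum_i\theta_iy_i.$$
By the greedy algorithm and (2), the least $y$-weight of a basis of atoms is
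$$\int_0^\infty\big(r-\operatorname{rk}\{i:y_i\le z\}\big)\,dz\le\kappa\sum_i\theta_iy_i.$$
The Cauchy–Binet formula shows that $\Psi(y)-3\kappa\sum_i\theta_iy_i$ is bounded below. Hence $\Psi$ has a minimizer $y$. Put $h_i=e^{y_i/2}\ge1$ and $T=\{i:h_i>1\}$.

By the first-order conditions, the leverage scores of the vectors $\sqrt{\theta_i}\,u_i/h_i$ are at most $4\kappa\theta_i$, with equality on $T$. They sum to $r$, so $\theta(T)\le1/4$. Call the features in $T$ *heavy* and the others *light*.

To handle the mean, add a light coordinate $0$ with $\theta_0=h_0=1$. Let $\mu_i=\bar\xi\sqrt{\theta_i}$ for light $i\ge1$, and let $\mu_i=0$ otherwise. Define
$$x_0=1,\qquad x_i=\alpha_i/\sqrt{\theta_i}-\mu_i,\qquad a=(h_ix_i)_{i=0}^p.$$
Then $\alpha=Ga$, where $(Ga)_i=\sqrt{\theta_i}(a_i/h_i+\mu_ia_0)$. The map $G$ is onto.

Let $P$ be the orthogonal projection onto the direct sum of $\mathbb Re_0$ and the row space of the rescaled dictionary. Put $Q=I-P$. Then
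$$\operatorname{rank}P\le2\kappa,\qquad |Pe_i|^2\le4\kappa\theta_i\quad(0\le i\le p),\qquad DGQ=0.$$
For a solution $\Phi$ of (1), put $H=G^\top(\Phi-\Phi^*)G$. It satisfies
$$QHQ\succeq0,\qquad\langle aa^\top,H\rangle=0\ \text{ for every sample},\qquad\langle\Gamma,H\rangle=0,\tag{5}$$
where $\Gamma=e_0e_0^\top-\frac12(e_0\mu^\top+\mu e_0^\top)$. The last identity holds because $Ge_0=G\mu$. It suffices to show that (5) forces $H=0$.

On symmetric matrices, let $\mathcal PM=M-QMQ$. This is the orthogonal projection onto $\mathcal T=\{M:QMQ=0\}$. Define
$$\|M\|_\star=\max\Big\{\|M\|_F,\ \max_i\frac{|Me_i|}{\sqrt{\theta_i}},\ \max_{i,j}\frac{|M_{ij}|}{\sqrt{\kappa\theta_i\theta_j}}\Big\},\qquad \|M\|_\circ=\sqrt\kappa\,\|M\|+\max_i\frac{|PMe_i|}{\sqrt{\theta_i}}.$$
Expanding $\mathcal PM=PM+MP-PMP$ and using the two bounds on $P$ gives
$$\|\mathcal PM\|_\star\le C\|M\|_\circ.$$
Also $\Gamma\in\mathcal T$, and $\|\Gamma\|_\star\le C\sqrt\kappa$ because $|\mu|^2\le\kappa$. Consequently $\mathcal RM:=\mathcal PM-M_{00}\Gamma$ satisfies
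$$\mathcal RM\in\mathcal T,\qquad(\mathcal RM)_{00}=0,\qquad\|\mathcal RM\|_\star\le C\|M\|_\circ,\qquad\langle\mathcal RM,H\rangle=\langle\mathcal PM,H\rangle.\tag{6}$$

### D.2 An unbiased estimator

The functions $1,\xi,\xi^2$ are independent in $L^2(\nu)$. Choose quadratic polynomials $\varphi_1,\varphi_2$ with $\mathbb E\varphi_k(\xi)\xi^l=\mathbf 1_{k=l}$ for $l=0,1,2$. Put $\psi_0=1$, and for $i\ge1$ put
$$\psi_i=\delta_i\big(\varphi_1(\xi_i)/\sqrt{\theta_i}+2\mu_i\varphi_2(\xi_i)\big),\qquad\chi_i=\delta_i\varphi_2(\xi_i).$$
Then $|\psi_i|\le C\delta_i/\sqrt{\theta_i}$ and $|\chi_i|\le C\delta_i$. Direct calculation gives
$$\mathbb E\,\psi_i\,(1,x_i,x_i^2)=(0,1,0),\qquad\mathbb E\,\chi_i\,(1,x_i,x_i^2)=(0,0,1).\tag{7}$$

Let $A$ be the set of heavy features active in a sample, and let $h_A=\prod_{i\in A}h_i$. If $|A|\in\{1,2\}$, let $i\in A$ have the largest $h_i$, breaking ties by index. Draw an independent *partner* $\alpha'$, conditioned on having heavy active set $\{i\}$ and on $|\xi_i'|\ge c_0$. Here $c_0>0$ satisfies $\mathbb P(|\xi|\ge c_0)\ge1/2$. A sample together with its partner, if any, is a *draw*. Define
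$$R=\frac{aa^\top}{h_A^2}\,\mathbf 1_{|A|\le1},\qquad S=\begin{cases}aa^\top,&A=\emptyset,\\[2pt] \big(aa^\top-(x_i/x_i')^2a'a'^\top\big)/h_A,&|A|\in\{1,2\},\\[2pt]0,&|A|\ge3.\end{cases}$$

In the middle case the $(i,i)$ entry cancels. Every other entry carries a product of scales that is at most $h_A$, and $|x_i/x_i'|\le1/c_0$. Therefore $R$ and $S$ are sums of a bounded number of terms $yz^\top$, with coefficients bounded by $C$, where
$$y,z\in\{x_{\rm light},\ x'_{\rm light}\}\cup\{x_je_j:j\in A\}.\tag{8}$$
Here $x_{\rm light}$ is $x$ with its heavy coordinates set to zero. The scales $h_i$ no longer appear in these bounds.

For symmetric $M$ with $M_{00}=0$, and for $A\subseteq T$, put
$$f_A=\sum_{\substack{0\le i<j\\ \{i,j\}\cap T=A}}M_{ij}\psi_i\psi_j,\qquad g_A=\sum_{\substack{i\ge1\\ \{i\}\cap T=A}}M_{ii}\chi_i,\qquad\pi_A=\prod_{j\in T\setminus A}(1-\theta_j)\ge\frac34.$$
Let $f=f_A/\pi_A$ and $g=g_A/\pi_A$, where $A$ is the realized heavy set. Then
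$$\mathbb E[fS+gR]=M.\tag{9}$$

To verify this, consider one term of $f_A$ or $g_A$. It vanishes unless all of $A$ is active. The event that the rest of $T$ is inactive is independent of this term and has probability $\pi_A$. Conditionally on that event, (7) gives
$$\mathbb E\,\psi_i\psi_j\,aa^\top=h_ih_j(e_ie_j^\top+e_je_i^\top),\qquad\mathbb E\,\chi_i\,aa^\top=h_i^2e_ie_i^\top.$$
For $i=0$ we also use that the light coordinates other than $0$ are centered. The partner term has mean zero, because $\mathbb E\psi_lx_l^2=0$ for the heavy index $l$ that selects the partner. This proves (9).

We also need $\Sigma=\mathbb ER$. Its block on the indices $1,\dots,p$ is diagonal, with entries in $[c,C]$. Moreover $\Sigma_{00}\le1$, and $|\Sigma_{0i}|\le\sqrt{\theta_i}\,\mathbf 1_{i\in T}$ for $i\ge1$. Hence
$$Q\Sigma Q\succeq cQ,\qquad\|\Sigma\|_\circ\le C\sqrt\kappa.\tag{10}$$

### D.3 Concentration

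Fix a small constant $\varepsilon>0$. Let $\widehat M$ and $\widehat\Sigma$ be the averages of $fS+gR$ and of $R$ over $b=\lceil C\varepsilon^{-2}\kappa p'\ell^4\rceil$ independent draws. We claim that, for fixed $M$, overwhelmingly
$$\|\widehat M-M\|_\circ\le\varepsilon\|M\|_\star,\qquad\|\widehat\Sigma-\Sigma\|_\circ\le\varepsilon.\tag{11}$$
Normalize $\|M\|_\star=1$. Let $F$ be any of $f,g,1$, and let $y,z$ be as in (8).

**Second moments.** We have $f^2\le C\sum_Af_A^2$, and the products $\psi_i\psi_j$ are orthogonal. Separating the terms that contain a given index $l\ge1$ yields
$$\mathbb E[f^2\mid\alpha_l]\le C\big(\|M\|_F^2+|Me_l|^2/\theta_l\big)\le C.$$
Likewise $\mathbb E[g^2\mid\alpha_l]\le C$. Thus $\mathbb EF^2x_l^2\le C$ for all $l\ge0$. We deduce that
$$\mathbb EF^2\langle y,v\rangle^2\le C|v|^2\qquad\text{for all }v.\tag{12}$$
For a heavy vector $y$, use $\langle y,v\rangle^2\le\sum_{l\in T}v_l^2x_l^2$. For $y=x'_{\rm light}$, use independence.

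For $y=x_{\rm light}$, condition on the heavy coordinates. Then $F$ is a sum of functions of at most two independent coordinates. Let $\mathbb E_l$ average over coordinate $l$, and put $G_l=Fx_l-\mathbb E_l(Fx_l)$. With sums over light $l\ge1$,
$$F\langle y,v\rangle=Fv_0+\sum_lv_lG_l+\sum_lv_l\,\mathbb E_l(Fx_l).$$
In the Hoeffding orthogonal decomposition, $G_l$ has components only on sets of size at most three that contain $l$. Cauchy–Schwarz on each component gives
$$\mathbb E\Big(\sum_lv_lG_l\Big)^2\le3\sum_lv_l^2\,\mathbb EF^2x_l^2.$$
Also $(\mathbb E_lFx_l)^2\le\operatorname{Var}_lF$, and the same decomposition gives $\sum_l\mathbb E\operatorname{Var}_lF\le2\mathbb EF^2$. Averaging over the heavy coordinates proves (12).

**Size bounds.** We always have $|z_i|\le2/\sqrt{\theta_i}$. Overwhelmingly,
$$|y|^2\le Cp'\ell,\qquad|Py|\le C\sqrt\kappa\,\ell,\qquad|F|\le C\sqrt\kappa\,\ell^2.\tag{13}$$
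The first bound is Bernstein's inequality for $\sum_i\delta_i/\theta_i$. For the second, each vector $x_lPe_l$ has norm at most $4\sqrt\kappa$, and their second moments sum to at most $2\kappa$. Bernstein's inequality also gives $|g|\le C\ell$.

It remains to bound $f$. If $|A|=2$, then $|f|\le C\sqrt\kappa$ directly. For fixed $j$, a sum $\sum_iM_{ij}\psi_i$ over any fixed set of light indices has terms bounded by $C\sqrt{\kappa\theta_j}$ and variance at most $C\theta_j$. Its absolute value is therefore overwhelmingly at most $C\ell\sqrt{\kappa\theta_j}$. This handles $|A|=1$.

For $A=\emptyset$, write $f_\emptyset=\sum_j\psi_jY_j$ with $Y_j=\sum_{i<j}M_{ij}\psi_i$, using light indices only. We have just bounded each $Y_j$. The vector $(Y_j)_j$ is a sum, over $i$, of independent vectors of norm at most $C$ and total second moment at most $C$. All are centered except the one for $i=0$. So $\sum_jY_j^2\le C\ell^2$ overwhelmingly. Stop the martingale $\sum_j\psi_jY_j$ just before either bound is violated. Freedman's inequality completes the proof of (13).

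**Summation.** Discard a draw if (13) fails. Overwhelmingly no draw is discarded. Since all the variables are bounded by a fixed power of $\kappa p'$, the resulting bias is less than $\varepsilon/2$ in $\|\cdot\|_\circ$.

By (12) and (13), a truncated term $Fyz^\top$ has norm at most $C\sqrt\kappa\,p'\ell^3$. Both of its matrix second moments have norm at most $Cp'\ell$. The vector $P(Fyz^\top)e_i=Fz_iPy$ has norm at most $C\kappa\ell^3/\sqrt{\theta_i}$ and second moment at most $C\kappa\ell^2$. Since $1/\theta_i\le p'$, Bernstein's inequality bounds the deviation in $\|\cdot\|_\circ$ by
$$C\Big(\sqrt{\kappa p'\ell^3/b}+\kappa p'\ell^4/b\Big)\le\varepsilon/2.$$
This proves (11).

### D.4 Golfing

We use $k+1$ batches of $b$ draws, where $k=\lceil C\ell\rceil$. These can be produced from $C(k+1)b$ samples by reserving a separate pool for partners. Indeed, overwhelmingly each heavy $i$ needs at most $2(k+1)b\theta_i$ partners. A pool sample qualifies as a partner for $i$ with probability at least $3\theta_i/8$, and it qualifies for at most one $i$. So the stated value of $n$ suffices.

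Given $M_0\in\mathcal T$ with $(M_0)_{00}=0$, use a fresh batch at each step to define
$$\Xi_j=\widehat M_j-M_j,\qquad M_{j+1}=-\mathcal R\,\Xi_j.$$
By (6) and (11), $\|M_{j+1}\|_\star\le\frac12\|M_j\|_\star$ when $\varepsilon$ is small. By (5), $\langle\widehat M_j,H\rangle=0$, and so
$$\langle M_j,H\rangle=\langle M_{j+1},H\rangle-\langle\Xi_j,QHQ\rangle.$$
Put $\zeta=\operatorname{tr}QHQ\ge0$. Summing over $j<k$ gives, simultaneously for all $H$ satisfying (5),
$$|\langle M_0,H\rangle|\le\|M_0\|_\star\Big(\frac{2\varepsilon\zeta}{\sqrt\kappa}+2^{-k}\|\mathcal PH\|_F\Big).\tag{14}$$

First apply (14) to $M_0=\mathcal RM$ for each $M$ in a fixed orthonormal basis of $\mathcal T$, using a union bound. Here $\|M_0\|_\star\le C\sqrt\kappa\,p'$. By the choice of $k$, we obtain
$$\|\mathcal PH\|_F\le Cp'^2\zeta.\tag{15}$$

Next form $\widehat\Sigma$ from the remaining batch, and take $M_0=\mathcal R\widehat\Sigma$. By (6), (10) and (11), $\|M_0\|_\star\le C\sqrt\kappa$. Hence
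$$0=\langle\widehat\Sigma,H\rangle=\langle\widehat\Sigma,QHQ\rangle+\langle M_0,H\rangle\ge\big(c-C\varepsilon-C\sqrt\kappa\,p'^22^{-k}\big)\zeta.$$
The coefficient is positive, so $\zeta=0$ and $QHQ=0$. Now (15) gives $H=0$. ∎

## E Proof of Proposition 3

Fix $m$, and let $\mathcal C=\{i:u_i\in V_m\}$. Call one of the $m$ samples *internal* if it is supported in $\mathcal C$. Let $X$ count the internal samples. For a fixed set $U$, let $X_U$ count those whose support meets $U$.

**Lemma 4 (Internal samples).** *Let $0<q<1$ and $\ell=2+\log(1/q)$.*

*(a) Almost surely, the embeddings of the internal samples span $\operatorname{span}(\mathcal C)$.*

*(b) We have*
$$\mathbb E\Big[\frac X{\pi(\mathcal C)};\,\pi(\mathcal C)\ge q\Big]\le m\ell,\qquad\mathbb E\Big[\frac{X_U}{\pi(\mathcal C)};\,\pi(\mathcal C)\ge q\Big]\le m\ell\min\{1,\theta(U)\}.$$

*(c) We have $\mathbb P(\mathcal C\ne\emptyset,\ \pi(\mathcal C)<q)\le m(p+1)q$.*

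*Proof.* (a) Apply Lemma 2(a) to each $\alpha^k$ and each of the finitely many subspaces $\operatorname{span}(S)+\operatorname{span}\{D\alpha^l:l\ne k\}$. For $S=\mathcal C$ this subspace lies in $V_m$. Thus it contains $D\alpha^k$ only if sample $k$ is internal. The embeddings of the other samples are therefore independent modulo $\operatorname{span}(\mathcal C)$. So they have zero coefficients in any expansion of a vector of $\operatorname{span}(\mathcal C)$.

(b) Condition on all samples except the $k$th, and let $Y$ be the span of their embeddings. Let $S_0$ index the atoms in $Y$. Partition the remaining features into classes $Q_1,Q_2,\dots$ according to the subspace $Y+\mathbb Ru_i$, and put $S_a=S_0\cup Q_a$. Up to a null event, sample $k$ is internal only in the following cases.

- Its support lies in $S_0$. Then $\mathcal C=S_0$. This has probability $\pi(S_0)$.
- Its support lies in some $S_a$ and meets $Q_a$. Then $\mathcal C=S_a$. This has probability at most $\pi(S_a)\min\{1,\theta(Q_a)\}$.

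If $\pi(S_{a_0})\ge q$ for some $a_0\ge1$, then $\sum_{a\ne a_0}\theta(Q_a)\le\log(1/q)$. So sample $k$ contributes at most $\ell$ to the first expectation.

Now require also that a given feature $i$ fires. If $i\in S_0$, each probability above is multiplied by $\theta_i$. If $i\in Q_a$, only that class contributes, with probability $\theta_i\pi(S_a)$. Summing over $i\in U$, and also using $X_U\le X$, gives the second bound.

(c) If $\mathcal C\ne\emptyset$, there is an internal sample by (a). Each sample has at most $p+1$ cases above, and a case with $\pi(\mathcal C)<q$ has probability less than $q$. ∎

We now prove the proposition.

**Step 1: the time scale.** Put $U=[p]\setminus K$ and $\vartheta=\min\{1,\theta(U)\}$. Divide $U$ into $J\le CL$ classes $\{i\in U:2^j\le\rho_i<2^{j+1}\}$. Let $U_*$ be the first class with $\theta(U_*)\ge\vartheta/J$, and let $t=2^j$ be its scale. The union $U_<$ of the earlier classes has $\theta(U_<)\le1$.

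Take
$$m=4t\lceil\log_2(10p)\rceil,\qquad q_0=\frac1{10m(p+1)},\qquad\ell=2+\log(1/q_0)\le CL.$$
By Lemmas 2 and 4 and Markov's inequality, with probability at least $0.6$,
$$U_*\subseteq\mathcal C,\qquad\pi(\mathcal C)\ge q_0,\qquad X\le10m\ell\,\pi(\mathcal C),\qquad X_U\le10m\ell\vartheta\,\pi(\mathcal C).$$
Hence there is a $q\in[q_0,1]$ for which these statements, together with $q\le\pi(\mathcal C)<2q$, hold with probability at least $c/L$. Call this event $\mathcal G$.

**Step 2: a deterministic set.** Put
$$F=\{i:\mathbb P(i\in\mathcal C\mid\mathcal G)\ge1/\ell\}\supseteq U_*,\qquad W=\operatorname{span}(F).$$
The quantity $-\log\pi(S)$ is a sum of positive weights over the complement of $S$. Therefore
$$(1-1/\ell)\big(-\log\pi(F)\big)\le\mathbb E[-\log\pi(\mathcal C)\mid\mathcal G]\le\log(1/q).$$
Since $\log(1/q)\le\ell-2$, this gives $\pi(F)\ge q/e$.

Take $b=\lceil CL^3\rceil$ independent blocks of $m$ samples. For $i\in F$, a block satisfies both $\mathcal G$ and $i\in\mathcal C$ with probability at least $c/L^2$. So the sets $\mathcal C$ of the blocks satisfying $\mathcal G$ cover $F$, except with probability at most $\theta_{\min}q_0/p$.

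Put $\Delta=20bm\ell q$. On the covering event, Lemma 4(a) places $W$ in the span of at most $\Delta$ sample embeddings. At most $\vartheta\Delta$ of these samples are not supported in $K$. Thus, with $R=W\cap V_{bm}^K$,
$$\dim W\le\Delta,\qquad\dim W-\mathbb E\dim R\le2\vartheta\Delta.\tag{16}$$

**Step 3: the subspace $Z_0$.** Among deterministic subspaces $Y\subseteq W$, let $Z_0$ maximize
$$g(Y)=\mathbb E\dim(R\cap Y)-\tfrac12\dim Y.$$
A maximizer exists because $g$ is upper semicontinuous on each Grassmannian. For $Y\subseteq Z_0$, maximality gives
$$\mathbb E\dim\big(Y+(R\cap Z_0)\big)-\dim Y=\mathbb E\dim(R\cap Z_0)-\mathbb E\dim(R\cap Y)\ge\tfrac12(\dim Z_0-\dim Y).$$
So each fresh copy of $R\cap Z_0$ at least halves the expected remaining codimension in $Z_0$. Hence $CL$ copies span $Z_0$ with probability at least $1-\eta$. They use $CLbm\le\Lambda t$ samples. This proves property 2, and it shows that $Z_0\subseteq\operatorname{span}(K)$.

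Also $\frac12\dim Z_0\ge g(Z_0)\ge g(W)$. By (16),
$$\dim W-\dim Z_0\le4\vartheta\Delta.\tag{17}$$

**Step 4: the dense set.** Put $F'=F\setminus U_<$. Since $1-\theta_i\ge4^{-\theta_i}$, we have $\pi(F')\ge q/(4e)$. Set
$$\tau=16J\Delta/\pi(F')\le CL^6t.$$
Let $B\subseteq F'$ maximize $\tau\pi(B)-\operatorname{rk}_Z(B)$. Then $B$ is $\tau$-dense modulo $Z$, and property 1 holds because $B$ avoids $U_<$.

Comparing $B$ with $F'$ and using (17) gives $\tau(\pi(F')-\pi(B))\le4\vartheta\Delta$. Thus
$$\pi(B)\ge\Big(1-\frac\vartheta{4J}\Big)\pi(F').$$
If $B$ missed $U_*$, we would instead have $\pi(B)\le e^{-\vartheta/J}\pi(F')\le(1-\frac\vartheta{2J})\pi(F')$. So $B\not\subseteq K$. Finally, $\tau\pi(B)\ge\Delta\ge\dim W\ge\operatorname{rk}(B)$. ∎

## F Proof of Theorem 1: Upper Bound

We first prove that
$$n\ge CL^{11}(1+\bar\xi^{\,2}\omega)N_0,\qquad N_0=\sum_i\rho_i+\max_i\frac{\rho_i}{\theta_i},\tag{18}$$
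gives uniqueness in (1) with probability at least $0.9$. This part also applies when $p=1$.

Starting with $K_0=\emptyset$, apply Proposition 3 repeatedly and set $K_{a+1}=K_a\cup B_a$. This sequence is deterministic and reaches $[p]$ in at most $p$ steps. We may therefore use the same samples at every step and take a union bound.

### F.1 The spanning invariant

We claim that, with probability at least $1-2a\eta$,
$$u_k\in V^{K_a}_{\lfloor\Lambda\rho_k\rfloor}\qquad\text{for all }k\in K_a.\tag{19}$$
Suppose this holds for $K=K_a$, and let $t,\tau,Z,B$ be the data of the next step. By property 2 and Lemma 3, except on two further events of probability at most $\eta$ each,
$$Z\subseteq V^K_{\Lambda t},\qquad\operatorname{span}(B)\subseteq Z+V^B_{\Lambda t}.\tag{20}$$
Property 1 then gives (19) for $K\cup B$. In particular, each inclusion in (20) has probability at least $1-2p\eta$.

These bounds remain valid for $i$-punctured samples, provided $i\notin K$ for the first inclusion and $i\notin B$ for the second. Puncturing only increases the probability of the required support, and it does not change the conditional law.

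By (18), every feature with $\rho_i\ge t$ fires at least $2\Lambda t$ times, except with probability $\eta$.

### F.2 Learning the next set

Say that $K$ is *learned* if every solution of (1) agrees with $\Phi^*$ on $K\times K$. Suppose that $K$ is learned. Write an arbitrary solution as the Gram matrix of vectors $w_1,\dots,w_p\in\mathbb R^{d+p}$. After an orthogonal transformation, $w_k=u_k$ for $k\in K$. The events used below do not depend on this solution.

**Components along $Z$.** Suppose that $Z\ne\{0\}$ and $i\in B\setminus K$. A sample $\xi_ie_i+\beta$, with $\beta$ supported in $K$, gives
$$\xi_i\big(|w_i|^2-|u_i|^2\big)+2\langle w_i-u_i,D\beta\rangle=0.\tag{21}$$
Take two disjoint batches of $\Lambda t$ samples in which $i$ fires. By (20), the span of these vectors $D\beta$ within each batch contains $Z$.

Expanding one nonzero vector of $Z$ in both batches gives a nontrivial relation $\sum_kc_kD\beta^k=0$. Its coefficients can be chosen as functions of the $\beta^k$ alone, so $\sum_kc_k\xi_i^k\ne0$ almost surely. Equation (21) now yields
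$$|w_i|=|u_i|,\qquad w_i-u_i\perp Z.\tag{22}$$
The orthogonality is automatic if $i\in K$ or $Z=\{0\}$. It follows also that $w_i=u_i$ whenever $i\in B$ and $u_i\in Z$.

**Components orthogonal to $Z$.** Let $\Pi$ project onto $Z^\perp$, and put $B'=\{i\in B:u_i\notin Z\}$. Every sample supported in $B$ gives
$$\Big|\sum_{i\in B'}\alpha_i\Pi w_i\Big|^2=\Big|\sum_{i\in B'}\alpha_i\Pi u_i\Big|^2.$$
The coordinates in $B'$ of such a sample have their original law. If $B'\ne\emptyset$, apply Proposition 2 to the dictionary $(\Pi u_i)_{i\in B'}$ with
$$\kappa=(1+\bar\xi^{\,2}\omega)\,\tau\pi(B).$$
Condition (2) follows from density, because $\pi(B)-\pi(B\setminus S)\le\pi(B)\min\{1,\theta(S)\}$. Property 3 gives $\kappa\ge1$ and $\kappa\ge\bar\xi^{\,2}\omega\operatorname{rk}(B)\ge\bar\xi^{\,2}\theta(B')$.

Every $i\in B'$ has $\rho_i\ge t$, by property 1 and the definition of $Z$. Hence
$$t\Big(|B'|+\max_{i\in B'}1/\theta_i\Big)\le N_0.$$
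So Proposition 2 needs at most $CL^{11}(1+\bar\xi^{\,2}\omega)\pi(B)N_0$ samples supported in $B$. By (18) and Chernoff's bound, these are available except with probability $\eta$.

Thus the $\Pi w_i$ and the $\Pi u_i$, for $i\in B$, have the same Gram matrix. Consequently there is a linear isometry $O$ on $Z+\operatorname{span}(B)$ that fixes $Z$ pointwise and sends $u_i$ to $w_i$ for each $i\in B$.

**Inner products between the two sets.** Fix $k\in K\setminus B$. The linear functional $\phi(v)=\langle u_k,Ov-v\rangle$ vanishes on $Z$. If $u_k\in Z$, it vanishes identically, because $O$ is an isometry fixing $u_k$.

Otherwise $\rho_k\ge t$. Each sample $\xi_ke_k+\beta$, with $\beta$ supported in $B$, gives $\phi(D\beta)=0$. By the second inclusion in (20), these vectors span $\operatorname{span}(B)$ modulo $Z$. Again $\phi=0$.

Therefore $K\cup B$ is learned. The total failure probability over all steps and features is at most $10p^3\eta<0.1$. This proves the assertion in (18).

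### F.3 The slowest atom

Let $i$ maximize $\rho_i$, and put $K=[p]\setminus\{i\}$. Then $\bar\rho_j=\rho_j$ for $j\in K$. If $u_i\in\operatorname{span}(K)$, Lemma 2(b) gives $\rho_i\le CL\bar\rho_i$. Hence $N_0\le CLN$, and we are done.

Otherwise, project along $u_i$ onto $\operatorname{span}(K)$. This shows that deleting feature $i$ does not increase any other spanning time. By (18), applied to the smaller dictionary, the samples avoiding $i$ learn $K$ with probability at least $0.8$.

Moreover, $\lceil CL\bar\rho_i\rceil$ punctured samples span $Z=\operatorname{span}(K)$ with probability at least $0.99$. Since $n\theta_i\ge CL^{12}\bar\rho_i$, two such batches are available with probability at least $0.99$. The argument for (22) then determines row $i$ of the feature matrix. This completes the proof of Theorem 1. ∎

## G Proof of Corollary 1

General position gives $\omega\le\max\{1/2,s/r\}$. So $1+\bar\xi^{\,2}\omega\le CL$ in both parts, and it suffices to estimate $N$.

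**Upper bounds.** A subspace of dimension less than $r$ contains at most $r-1$ atoms. Until $\dim V_m=r$, each sample increases the dimension with probability at least $1-e^{-\sigma}$, where $\sigma=\sum_{i\ge r}\theta_i$.

In (a), $\sigma\ge1/2$, so $\rho_i\le Cr$ and $N\le Crp$. In (b), $\sigma\ge r(2r)^{-\gamma}/2$, so $\rho_i\le C_\gamma r^\gamma$ and $N\le C_\gamma(rp)^\gamma$.

**Lower bounds.** If $u_i\in V_m$, then either $i$ has fired or at least $r$ distinct features have fired.

In (a), Markov's inequality with $m=\lfloor r/(4s)\rfloor$ gives $\rho_i\ge r/(8s)$. This suffices when $s\le12\log p$. For larger $s$, take $m=r-1$. Then $|\mathcal C|<r$, so $\pi(\mathcal C)\le e^{-s/2}<p^{-6}$. Lemma 4(c) gives $\mathbb P(\mathcal C\ne\emptyset)\le1/2$, and hence $\rho_i\ge r/2$. In both cases $N\ge crp/L$.

In (b), the expected number of distinct features seen in $m$ samples is at most
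$$\sum_j\min\{1,mj^{-\gamma}\}\le m^{1/\gamma}(1+\log p).$$
Take $m=\lfloor(r/(4+4\log p))^\gamma\rfloor$. For $i\in\{p-1,p\}$, we get $\mathbb P(u_i\in V_m)\le1/2$. Thus $\bar\rho_p\ge(m+1)/2$, and
$$N\ge\frac{\bar\rho_p}{\theta_p}\ge\Big(\frac{rp}{4+4\log p}\Big)^\gamma.\qquad∎$$
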